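# Tight Exponents for the Size of the Basic Split Closure of a Mixed Integer Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2005 Vielma described the split closure of a Mixed Integer Linear Program (MILP) by an explicit finite list of cuts for each basis. Recently, Bhardwaj and Narayanan (2026) showed that one basis can require exponentially many cuts in dimension three. We determine how short such a list can be in the worst case. Fix $n\ge3$ variables, $p\ge2$ of them integer. Let the constraint matrix have integer entries of absolute value at most $a$, and let the right-hand side be any rational vector. For $p<n$, the largest number of facets of the split closure of a basis is $\Theta(a^{(p-1)(n-p+1)})$. For $p=n$ this formula fails, and the answer is $a^{n-2}$ up to a polylogarithmic factor. We also give tight bounds in terms of subdeterminants. Finally, we give one matrix whose second split closure has arbitrarily many facets as the right-hand side varies.

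**Keywords:** Mixed-integer linear programming; Split closure; Hilbert bases; Number of facets

## 1 Introduction

Cook, Kannan and Schrijver [7] proved in 1990 that the split closure of a rational polyhedron is a polyhedron. Andersen, Cornuéjols and Li [1] later reduced its study to the relaxations defined by single bases, whose closures are called *basic split closures*. Vielma [12] indexed the cuts of a basis by a lattice of multipliers, and built a finite description from generating sets of the orthants of this lattice. He noted that the description contains redundant inequalities. Dash, Günlük and Lodi [8] gave another finite description by bounding the multipliers.

Less is known about how many inequalities are necessary. In 2001 Bockmayr and Eisenbrand [5] showed that the Chvátal closure has polynomial size in fixed dimension. Basu, Conforti, Di Summa and Jiang [3] proved the same for the split closure in the plane. In 2026 Bhardwaj and Narayanan [4] showed that this fails in dimension three. Their cones have two or three integer variables, integer data of magnitude $\Theta(N^2)$, and closures with at least $2N-1$ facets. In terms of the largest coefficient $a$, this is a lower bound of order $\sqrt a$.

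We find the exact worst case exponent for basic split closures in every fixed dimension $n\ge3$ with $p\ge2$ integer variables. For integer matrices and rational right-hand sides, the exponent of $a$ is $(p-1)(n-p+1)$ if $p<n$, and $n-2$ if $p=n$. In dimension three it is therefore $2$ or $1$, and in general it can reach $\lfloor n^2/4\rfloor$. In terms of the largest subdeterminant $\Delta$, the worst case is $\Theta(\Delta^{p-1})$ if $p<n$ and $\Theta(\Delta)$ if $p=n$.

The mixed integer lower bounds use fractional right-hand sides. For integer right-hand sides we show that the worst case is linear in $\Delta$, up to a polylogarithmic factor. We do not determine the exponent of $a$ for mixed problems with integer right-hand sides.

The hardest step is the pure integer upper bound. There the generating sets can have order $a^{n-1}$ elements, and we must show that few of them are needed. We group multipliers into cells and reflect one through another, as was done for vertices of integer hulls in [9, 6]. Comparing a quadratic at two opposite displacements is an idea from integer quadratic programming [10, 2]. Our lower bounds share with [4] the use of a planar section governed by a strictly convex curve.

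Section 2 collects notation and known results. Section 3 constructs the examples, and Section 4 proves the upper bounds and the main theorem. Section 5 treats the second closure.

## 2 Split Cuts

Let $P=\{x\in\mathbb R^n: Ax\le b\}$ with $A\in\mathbb Z^{m\times n}$ of rank $r$ and $b\in\mathbb Q^m$. Of the variables, $p$ are integer and $q=n-p$ are continuous. Constants in asymptotic notation depend only on $n$.

A nonzero $\pi\in\mathbb Z^n$ is *admissible* if it vanishes on the continuous variables. We write

$$P^\pi:=\bigcap_{\pi_0\in\mathbb Z}\operatorname{conv}\{x\in P:\pi^Tx\le\pi_0\ \text{ or }\ \pi^Tx\ge\pi_0+1\},\qquad SC(P):=\bigcap_{\pi\text{ admissible}}P^\pi .$$

We use three elementary facts.

* A convex combination of points of $P$ at which $\pi^Tx$ is an integer lies in $P^\pi=P^{-\pi}$.
* If $Q$ is a face of $P$, then $SC(Q)=SC(P)\cap Q$.
* The number of facets of a polyhedron does not increase on passing to an affine section, or to the cone of feasible directions at a point.

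A *basis* $B$ is a set of $r$ linearly independent rows, which form a subsystem $\bar Bx\le\bar b$. We denote its split closure by $SC(B)$ and its slack vector by $s=\bar b-\bar Bx$. Let $\bar B_I$ and $\bar B_C$ consist of the columns of the integer and the continuous variables. The lattice of multipliers is

$$\mathcal L(B):=\{\mu\in\mathbb R^r:\bar B_I^T\mu\in\mathbb Z^p,\ \bar B_C^T\mu=0\}.$$

For $\mu\in\mathcal L(B)$, let $\mu^+,\mu^-\ge0$ be its positive and negative parts, and let $f=f(\mu)$ be the fractional part of $\mu^T\bar b$. The *cut of $\mu$* is

$$(1-f)\,s^T\mu^++f\,s^T\mu^-\ge f(1-f).\tag{1}$$

It holds for all $s\ge0$ when $f=0$. With $g:=f-s^T\mu$, each of the following is a rearrangement of (1):

$$s^T\mu^+\ge f(1-g),\qquad s^T\mu^-\ge g(1-f).\tag{2}$$

**Proposition 1** ([1]; [12, Corollary 1, Propositions 5 and 9, Theorem 1]). *$SC(P)$ is the intersection of $SC(B)$ over all bases. The set $SC(B)$ is defined by $s\ge0$ and the cuts of all $\mu\in\mathcal L(B)$, and finitely many of these cuts suffice.*

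The map $x\mapsto s$ is onto $\mathbb R^r$, so we may count the facets of $SC(B)$ in the variables $s$. There $SC(B)$ is full dimensional, since it contains every $s$ with sufficiently large entries. We call a facet *non-trivial* if it is not defined by some $s_i\ge0$.

## 3 Basic Split Closures with Many Facets

All examples in this section come from one cone.

**Proposition 2.** *Let $N_1,\dots,N_k$ be positive integers and let $\delta_1,\dots,\delta_k\in(0,1]$ be rational. Let $Q$ be defined by*

$$z\ge0,\qquad 4x_0-z\le3,\qquad 4x_0+N_ix_i-z\le3-\delta_i\quad(i=1,\dots,k),\tag{3}$$

*where $x_0,\dots,x_k$ are integer variables and $z$ is either integer or continuous. Then $SC(Q)$ has at least as many facets as there are distinct values of*

$$\theta(\kappa):=\sum_{i=1}^k\frac{\delta_i\kappa_i}{N_i}\qquad\text{for }\kappa\in\mathbb Z^k_+\text{ with }\sum_{i=1}^k\frac{\kappa_i}{N_i}\le\frac14 .\tag{4}$$

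The proof rests on an exact description of the closure near the origin.

**Lemma 1.** *Let $Q$ be a polyhedron in variables $(x,z)$, where $x$ is a vector of integer variables and $z$ is one integer or continuous variable. Suppose that $Q$ coincides with $\{z\ge0\}$ in a neighborhood of the origin. Define*

$$\zeta(\pi):=\inf\{z:(x,z)\in Q,\ \pi^T(x,z)\ge1\},$$

$$\Gamma(Q):=\{d:\varepsilon(d,1)\in SC(Q)\text{ for some }\varepsilon>0\}.$$

*Then, with $1/0=\infty$ and $1/\infty=0$,*

$$\Gamma(Q)=\{d:\pi^T(d,1)\le1/\zeta(\pi)\text{ for all admissible }\pi\}.\tag{5}$$

*Proof.* By convexity, $z\ge0$ on $Q$. Let $\zeta(\pi)>0$. The inequality $\pi^T(x,z)\le z/\zeta(\pi)$ holds at points of $Q$ with $\pi^T(x,z)\le0$. It also holds when $\pi^T(x,z)\ge1$, because dividing such a point by $\pi^T(x,z)$ keeps it in $Q$. It is therefore a split cut, which proves one inclusion.

Conversely, let $\bar d=(d,1)$ satisfy the inequalities in (5). Choose $\tau>0$ so that $Q$ contains $\tau\bar d$ and every point with $z\ge0$ and maximum norm at most $\tau$. We need one $\varepsilon\in(0,\tau/4]$ with $\varepsilon\bar d\in Q^\pi$ for all $\pi$. We may assume $\pi^T\bar d\ge0$, and the case $\pi^T\bar d=0$ is immediate.

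If $\pi^T\bar d\ge2/\tau$, then $\pi$ takes an integer value at some point of the segment $[\varepsilon\bar d,\tau\bar d]$. Since $\varepsilon\bar d$ lies between that point and the origin, it belongs to $Q^\pi$.

Now let $0<\pi^T\bar d<2/\tau$, so that $\zeta(\pi)<\infty$. Choose $y_\pi\in Q$ with $\pi^Ty_\pi=1$ and last coordinate $\zeta(\pi)$. These points can be chosen in a bounded set. Indeed, if $|\pi_j|\ge1/\tau$ for some variable $x_j$, we can take $y_\pi=e_j/\pi_j$, and only finitely many other $\pi$ satisfy $0<\pi^T\bar d<2/\tau$.

Put $\lambda=\varepsilon\pi^T\bar d\le2\varepsilon/\tau$ and $y'=(\varepsilon\bar d-\lambda y_\pi)/(1-\lambda)$. Then $\pi^Ty'=0$, and the last coordinate of $y'$ is nonnegative because $\zeta(\pi)\pi^T\bar d\le1$. Moreover, $y'\to0$ uniformly in $\pi$ as $\varepsilon\to0$. For small $\varepsilon$ we get $y'\in Q$ and $\varepsilon\bar d=\lambda y_\pi+(1-\lambda)y'\in Q^\pi$. □

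*Proof of Proposition 2.* Write $\pi=(j,\kappa,c)$, where $j$ and $c$ are the coefficients of $x_0$ and $z$. For fixed $z\ge0$, the maximum of $\pi^T(x,z)$ over $Q$ is finite exactly when $\kappa\ge0$ and $\sum_i\kappa_i/N_i\le j/4$. It then equals

$$3j/4-\theta(\kappa)+(j/4+c)z,\qquad\text{where }0\le\theta(\kappa)\le j/4 .$$

If the maximum is infinite or $j\ge2$, then $\zeta(\pi)=0$. If it is finite and $j=0$, then $\kappa=0$ and the inequality in (5) holds for every $d$.

For $j=1$, the inequality bounds $d_0+\sum_i\kappa_id_i$ by $(1+4c)/(1+4\theta(\kappa))-c$ when $c\ge0$, and by $-c$ when $c<0$. The bound is smallest for $c=0$. Hence $\Gamma(Q)$ is defined by

$$d_0+\sum_{i=1}^k\kappa_id_i\le h(\theta(\kappa)),\qquad h(\theta):=\frac1{1+4\theta},$$

for the vectors $\kappa$ in (4).

On the plane given by $d_i=\beta\delta_i/N_i$ for $i\ge1$, these inequalities read $d_0+\beta\theta\le h(\theta)$. Since $h$ is strictly convex, its tangent line at one value of $\theta$ gives a point $(d_0,\beta)$ at which the inequality for that value is tight and all others are strict. So each value contributes an edge to this section. □

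**Corollary 1.** *Fix $n\ge3$ and $2\le p\le n$. For all large $a$ and $\Delta$ there are systems with a nonsingular integer $n\times n$ matrix, and with the following numbers of facets in their split closures.*

1. *For $p<n$: $\Omega(a^{(p-1)(q+1)})$, with entries at most $a$ in absolute value.*
2. *For $p<n$: $\Omega(\Delta^{p-1})$, with subdeterminants at most $\Delta$ in absolute value.*
3. *For $p=n$: $\Omega(a^{n-2})$, with entries at most $a$ in absolute value and $b$ integer.*
4. *For every such $p$: $\Omega(\Delta)$, with subdeterminants at most $\Delta$ in absolute value and $b$ integer.*

*Proof.* Take $a$ and $\Delta$ to be integers. We may add unused variables, each with a nonnegativity constraint, since the original system is then a face.

For parts 1 and 2 we take $k=p-1$, $N_i=N$ and $\delta_i=N^{1-i}$. The values $\theta(\kappa)=\sum_i\kappa_iN^{-i}$ are distinct, so (3) gives $\Omega(N^{p-1})$ facets.

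For part 1 let $N=a^{q+1}$, and use continuous variables $y_1,\dots,y_q$ with the constraints

$$ay_1\le4x_0,\qquad ay_{j+1}\le y_j\quad(1\le j<q),$$

$$y_q\le3a^{-q},\qquad y_q+ax_i\le(3-\delta_i)a^{-q}\quad(1\le i<p).$$

On the face where $ay_{j+1}=y_j$ for all $j<q$, the substitution $z=4x_0-ay_1$ gives (3).

For part 2 let $N=\Delta$ and use

$$Ny\le4x_0,\qquad y\le3/N,\qquad y+x_i\le(3-\delta_i)/N\quad(1\le i<p).$$

Each $x$ column has one nonzero entry, and expanding along these columns bounds every subdeterminant by $\max\{4,N\}$. The substitution $z=4x_0-Ny$ gives (3).

For part 3 use (3) with $k=n-2$, $\delta_i=1$ and distinct primes $N_i\in[a/2^{n},a]$, which exist by Bertrand's postulate. If $\theta(\kappa)=\theta(\kappa')$, then $N_i$ divides $\kappa_i-\kappa_i'$ for every $i$, so $\kappa=\kappa'$.

For part 4 use (3) with $k=1$, $\delta_1=1$ and $N_1=\lfloor\Delta/4\rfloor$, taking $z$ continuous if $p=2$ and integer otherwise. □

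## 4 Mixed Integer Lattices and the Size of the Split Closure

Fix a basis $B$. Let $K\ge2$ be an integer that bounds the absolute values of the subdeterminants of $\bar B$ of order at most $q+1$.

The points of $\mathcal L(B)$ in a closed orthant are generated by their *Hilbert basis*. It consists of the nonzero points that are not sums of two nonzero lattice points of that orthant. Let $\mathcal H(B)$ be the union of these Hilbert bases over all orthants.

**Proposition 3.** *Every non-trivial facet of $SC(B)$ is defined by the cut of some $\mu\in\mathcal H(B)$. Moreover, $|\mathcal H(B)|=O(K^{p-1})$, and $\|\bar B_I^T\mu\|_\infty\le pK$ for all $\mu\in\mathcal H(B)$.*

We need two lemmas. The first is Lemma 2 of [12] without the hypothesis $\beta^T\bar b\in\mathbb Z$.

**Lemma 2.** *Let $\alpha,\beta\in\mathcal L(B)$ lie in a common closed orthant. If $s\ge0$ satisfies the cuts of $\alpha$ and $\beta$, then it satisfies the cut of $\alpha+\beta$.*

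*Proof.* Let $M(\theta)=\operatorname{conv}\{(u,v)\in\mathbb R^2_+:u-v\in\theta+\mathbb Z\}$, the usual mixed integer rounding set. If $f$ is the fractional part of $\theta$, then

$$M(\theta)=\operatorname{conv}\{(f,0),(0,1-f)\}+\mathbb R_+^2 .$$

So (1) says that $(s^T\mu^+,s^T\mu^-)\in M(\mu^T\bar b)$. This pair is additive in $\mu$ on an orthant, and $M(\theta)+M(\theta')\subseteq M(\theta+\theta')$ by definition. □

**Lemma 3.** *Let a cone in $\mathbb R^p$ be generated by linearly independent integer vectors of maximum norm at most $K$. Its Hilbert basis with respect to $\mathbb Z^p$ lies in $[-pK,pK]^p$ and has $O(K^{p-1})$ elements.*

*Proof.* Each element is a generator or lies in the half-open parallelepiped of the generators. This gives the norm bound. An affine subspace of dimension $k$ contains at most $(2pK+1)^k$ integer points of $[-pK,pK]^p$, so we may assume that there are $p$ generators.

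Let them be the columns of $H$, and put $D=|\det H|$ and $\delta=p!\,K^{p-1}/D$. The parallelepiped contains $D$ integer points, so we may also assume $\delta\le1$.

Use the coordinates $\lambda=H^{-1}x$. By Cramer's rule, changing every $x_j$ by at most $1/2$ changes every $\lambda_i$ by at most $\delta/2$. Rounding the point with $\lambda=(\delta,\dots,\delta)$ thus gives an integer point with $\lambda\in(0,2\delta)^p$. This point can be subtracted from any point whose coordinates all exceed $2\delta$. Hence each element of the Hilbert basis has $\lambda_i\le2\delta$ for some $i$.

For a given $i$, the unit cubes centered at these elements have disjoint interiors. They lie in a parallelepiped of volume $3\delta(1+\delta)^{p-1}D=O(K^{p-1})$. □

*Proof of Proposition 3.* The first claim follows from Proposition 1 and Lemma 2.

The map $\mu\mapsto\bar B_I^T\mu$ is injective on $\ker\bar B_C^T$. It identifies the points of $\mathcal L(B)$ in an orthant with the integer points of a pointed cone in $\mathbb R^p$. Each extreme ray comes from a minimal dependence $\mu$ among some $k+1$ rows of $\bar B_C$, where $k\le q$. In particular there are at most $2^r$ extreme rays.

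Choose $k$ columns of $\bar B_C$ on which these rows have rank $k$, and scale $\mu$ so that its entries are the signed $k\times k$ minors. By Laplace expansion, the entries of $\bar B_I^T\mu$ are, up to sign, subdeterminants of $\bar B$ of order $k+1$.

By Carathéodory's theorem the cone is therefore a union of $O(1)$ cones as in Lemma 3. Each element of its Hilbert basis belongs to the Hilbert basis of one of them. □

For $p<n$ this matches Corollary 1. For $p=n$ it gives only $O(a^{n-1})$, and counting $\mathcal H(B)$ cannot give a smaller bound. Indeed, the cone generated by the rows $e_1$ and $e_1+ae_i$, $i\ge2$, has $\binom{a+n-1}{n-1}$ Hilbert basis elements. We therefore compare the multipliers of different facets.

**Definition 1.** *Choose one multiplier in $\mathcal H(B)$ for each non-trivial facet, and call it the* representative *of that facet. Let $\rho=10^{-6}$ and $\eta=\rho/(n+1)$. Two representatives are in the same* cell *if their vectors $(\mu,f(\mu),1-f(\mu))$ have the same signs and zeros, and corresponding nonzero entries have absolute values in the same interval $[(1+\eta)^j,(1+\eta)^{j+1})$, $j\in\mathbb Z$.*

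**Proposition 4.** *The representatives in a cell have distinct values of $f$. If there are at least two of them, their affine hull has dimension at most $r-2$.*

*Proof.* Consider a cell with at least two representatives, and let $\mu$ be any one of them. Let $s$ be a relative interior point of its facet. Then $s>0$, the cut of $\mu$ is tight at $s$, and the cuts of all other representatives are strict at $s$.

Put $f=f(\mu)\in(0,1)$, $f_0=\min\{f,1-f\}$ and $g=f-s^T\mu$. Let $S=\{i:\mu_i>0\}$ and $T=\{i:\mu_i<0\}$. By (2),

$$u:=s^T\mu^+=f(1-g),\qquad v:=s^T\mu^-=g(1-f).$$

Let $\Lambda$ be the group generated by the differences $(\mu'-\mu,f(\mu')-f)$ for $\mu'$ in the cell, and let $W$ be its real span. Every $(d,\varphi)\in\Lambda$ has $d\in\mathcal L(B)$ and $\varphi-d^T\bar b\in\mathbb Z$. Every $(d,\varphi)\in W$ has $d$ supported on $S\cup T$. We give $W$ the norm

$$\|(d,\varphi)\|=\max\Big\{\max_{i\in S\cup T}|d_i/\mu_i|,\ |\varphi|/f_0\Big\},$$

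and use the dual norm for linear functions on $W$. The differences have norm at most $\eta$. Rounding coefficients in a basis of differences shows that every point of $W$ is within $\rho$ of $\Lambda$.

For $w=(d,\varphi)\in W$ define

$$F(w)=\varphi,\quad G(w)=\varphi-s^Td,\quad U(w)=\sum_{i\in S}s_id_i,\quad V(w)=-\sum_{i\in T}s_id_i .$$

Since $G=F-U+V$, we can also define

$$\ell:=(1-g)F-fG-U=(1-f)G-gF-V.\tag{6}$$

*Step 1: reflection.* Let $w=(d,\varphi)\in\Lambda$ with $\|w\|<1$. Then $\mu+d$ has the signs of $\mu$, and $f(\mu+d)=f+\varphi$. By (2), its cut at $s$ reads

$$u+U(w)\ge(f+F(w))(1-g-G(w)),$$

which is $\ell(w)\le F(w)G(w)$. Applying this to $-w$ as well gives

$$|\ell(w)|\le F(w)G(w)\qquad\text{for all }w\in\Lambda\text{ with }\|w\|<1.\tag{7}$$

If $w$ is the difference for another representative of the cell, one of the two inequalities is strict, so $F(w)G(w)>0$. This proves the first claim, and shows that $F$ and $G$ are nonzero.

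It also shows that $S$ and $T$ are nonempty. If $T=\emptyset$, then $g=0$ and $\ell=(1-f)G$. If $S=\emptyset$, then $g=1$ and $\ell=-fG$. In both cases (7) would give $|F(w)|\ge f_0$ for such a difference, although $\|w\|\le\eta$.

Hence $u,v>0$ and $0<g<1$, and (6) gives

$$\frac Uu=\frac Ff-\frac G{1-g}-\frac\ell u,\qquad \frac Vv=\frac Gg-\frac F{1-f}-\frac\ell v.\tag{8}$$

*Step 2: norms.* Clearly $\|F\|\le f_0$, $\|U\|\le u$ and $\|V\|\le v$. Take a point of norm $2\rho$ at which $\ell$ equals $2\rho\|\ell\|$, and take $w\in\Lambda$ within $\rho$ of it. By (7), $\rho\|\ell\|\le\ell(w)\le9\rho^2\|F\|\|G\|$. Thus

$$\|\ell\|\le9\rho f_0\|G\|.\tag{9}$$

The two expressions in (6) now give $(1-9\rho)\|G\|\le2(1-g)$ and $(1-9\rho)\|G\|\le2g$. Therefore

$$\|G\|\le3\min\{g,1-g\},\qquad\|\ell\|\le27\rho\min\{u,v\}.\tag{10}$$

*Step 3: a direction on which $F$ and $G$ are both large.* Suppose that the affine hull has dimension at least $r-1$. Then the projection of $W$ to $\mathbb R^r$ shares a nonzero vector with the plane spanned by $\mu^+$ and $\mu^-$. So there is $e\in W$ with $\|e\|=1$ whose ratios $d_i/\mu_i$ are constant on $S$ and constant on $T$.

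These constants are $U(e)/u$ and $V(e)/v$. Hence one of $|U(e)|/u$, $|V(e)|/v$ and $|F(e)|/f_0$ equals $1$. In each case (8) and (10) give

$$1\le\frac{|F(e)|}{\|F\|}+3\frac{|G(e)|}{\|G\|}+27\rho .$$

After changing the sign of $e$ if necessary, one of $F/\|F\|$ and $G/\|G\|$ is at least $1/5$ at $e$. Call it $\psi_1$, and call the other $\psi_2$.

Choose $e'$ of norm $1$ with $\psi_2(e')=-1$, and choose $w\in\Lambda$ within $\rho$ of $e/2+e'/20$. Then $\|w\|<1$ and $\psi_1(w)\ge1/20-\rho>0$. By (7), $\psi_2(w)\ge0$, so $\psi_2(e)\ge1/10-2\rho$. We conclude that

$$F(e)\ge\|F\|/11,\qquad G(e)\ge\|G\|/11.\tag{11}$$

*Step 4: a multiplier near this direction.* Define the positively homogeneous functions

$$X=\max\Big\{\frac Ff,\frac G{1-g}\Big\},\qquad Y=\max\Big\{\frac F{1-f},\frac Gg\Big\}.$$

Both $X(e)$ and $Y(e)$ lie in $(0,3]$. Choose $t\ge1/12$ with $\min\{X(te),Y(te)\}=1/4$. From now on, let $w=(d,\varphi)\in\Lambda$ be within $\rho$ of $te$, and put $\gamma=G(w)$.

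By (11), $\varphi$ and $\gamma$ agree with $tF(e)$ and $tG(e)$ up to relative error $132\rho$. In particular they are positive. By (9) and (11), $|\ell(w)|\le99\rho f_0G(e)(t+\rho)$. Thus

$$\tfrac15\le\min\{X(w),Y(w)\}\le\tfrac13,\qquad|\ell(w)|\le f_0\gamma/100.\tag{12}$$

Put

$$\omega_1=g\varphi+f\gamma,\qquad\omega_2=(1-g)\varphi+(1-f)\gamma,\qquad\omega=\min\{\varphi,\gamma,\omega_1,\omega_2\}>0 .$$

By (12), either $\varphi\le f/3$ and $\gamma\le(1-g)/3$, or $\varphi\le(1-f)/3$ and $\gamma\le g/3$. In both cases

$$\varphi,\gamma\le\tfrac13,\qquad\varphi\gamma+|\ell(w)|\le\tfrac12\min\{\omega_1,\omega_2\}.\tag{13}$$

In particular $f(d)=\varphi$. The point $s$ satisfies the cut of $d$, so

$$s^Td^+\ge\varphi(1-\gamma),\qquad s^Td^-\ge\gamma(1-\varphi).\tag{14}$$

*Step 5: the contradiction.* Call $S$ *mixed* if the ratios $d_i/\mu_i$, $i\in S$, include both a positive and a negative number. If $S$ is not mixed, assign it a sign that agrees with all its nonzero ratios. Otherwise assign it either sign. Do the same for $T$.

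Let $E$ be the sum of $s_i|d_i|$ over the indices whose ratio has the sign opposite to the assigned one. There are four possible assignments for $(S,T)$, and we apply (6), (13) and (14) to each.

* For $(+,+)$, $s^Td^+=U(w)+E$, so $E\ge\omega_1-\varphi\gamma-|\ell(w)|\ge\omega_1/2$.
* For $(-,-)$, $s^Td^+=-V(w)+E$, so $E\ge\omega_2-\varphi\gamma-|\ell(w)|\ge\omega_2/2$.
* For $(-,+)$, $E=s^Td^+\ge2\varphi/3$.
* For $(+,-)$, $E=s^Td^-\ge2\gamma/3$.

Hence $E\ge\omega/2$.

Only a mixed set contributes to $E$. Suppose that $S$ is mixed. Its ratios are within $\rho$ of a common value, so each has absolute value at most $2\rho$. Thus $S$ contributes at most $2\rho u$, and $|U(w)|\le2\rho u$. By (8) and (12),

$$\Big|\frac\varphi f-\frac\gamma{1-g}\Big|\le2\rho+\frac{X(w)}{100}.$$

As $X(w)\ge1/5$, we get $\varphi\ge f/6$ and $\gamma\ge(1-g)/6$. Each of $\varphi,\gamma,\omega_1,\omega_2$ is then at least $u/6$. So $S$ contributes at most $12\rho\omega$.

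If $T$ is mixed, the second identity in (8) and $Y(w)\ge1/5$ give $\varphi\ge(1-f)/6$ and $\gamma\ge g/6$ in the same way. Then $\omega\ge v/6$, and $T$ contributes at most $2\rho v\le12\rho\omega$.

Altogether $E\le24\rho\omega<\omega/2$, a contradiction. □

It remains to count the cells. The argument is in the spirit of a lemma of Goemans reported in [11].

**Lemma 4.** *There are $O(\log^{n+1}K)$ cells. The representatives with a prescribed value of $f$ lie in $O(\log^nK)$ cells.*

*Proof.* Let $h$ be a linear function on $\mathbb R^k$, and consider its nonzero absolute values on the integer points of $[-R,R]^k$, where $R\ge2$. Any $k+1$ such points satisfy a nontrivial integer relation with coefficients at most $k!\,R^k$ in absolute value.

Consequently there are no $k+1$ values each of which exceeds the next by a factor greater than $(k+1)!\,R^k$. Otherwise the first nonzero term of the relation would outweigh the rest. For fixed $k$, the values therefore meet $O(\log R)$ of the intervals in Definition 1.

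Choose $\bar x$ with $\bar B\bar x=\bar b$, and let $\xi$ list the fractional parts of its integer variables. For a representative $\mu$, put $\pi=\bar B_I^T\mu$ and $\pi_0=\lfloor\pi^T\xi\rfloor$. Then $f(\mu)=\pi^T\xi-\pi_0$. So every entry of $(\mu,f,1-f)$ is a fixed linear function of the integer vector $(\pi,\pi_0,1)$, whose entries are $O(K)$.

Each $\mu_i$ thus has $O(\log K)$ possible signs and intervals. The same holds for the pair $(f,1-f)$, because one of its entries is at least $1/2$. □

Together these bounds give the main theorem.

**Theorem 1.** *Fix $n\ge3$ and $2\le p\le n$. Let $\Phi(a)$ be the largest number of facets of a basic split closure, over all rational right-hand sides and all integer matrices with entries at most $a$ in absolute value. Define $\Psi(\Delta)$ in the same way for integer matrices with all subdeterminants at most $\Delta$ in absolute value. Let $\Psi_{\mathbb Z}(\Delta)$ be the latter maximum restricted to integer right-hand sides.*

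1. *If $p<n$, then $\Phi(a)=\Theta(a^{(p-1)(n-p+1)})$ and $\Psi(\Delta)=\Theta(\Delta^{p-1})$.*
2. *If $p=n$, then $\Phi(a)$ is $\Omega(a^{n-2})$ and $O(a^{n-2}\log^{n+1}a)$, and $\Psi(\Delta)=\Theta(\Delta)$.*
3. *In both cases, $\Psi_{\mathbb Z}(\Delta)$ is $\Omega(\Delta)$ and $O(\Delta\log^n\Delta)$.*

*Proof.* The lower bounds are Corollary 1. There are at most $n$ trivial facets, so for the upper bounds it suffices to count representatives.

Part 1 follows from Proposition 3, with $K=(q+1)!\,a^{q+1}$ or $K=\Delta$.

For $p=n$ we may take $K=a$. By Propositions 3 and 4, the vectors $\bar B^T\mu$ of one cell are distinct integer points of $[-na,na]^n$ in an affine subspace of dimension at most $n-2$. There are at most $(2na+1)^{n-2}$ of them. Lemma 4 then gives the bound on $\Phi$.

For the remaining bounds, let $B'$ be a nonsingular $r\times r$ submatrix of $\bar B$. Then $\mathcal L(B)\subseteq(B')^{-T}\mathbb Z^r$, so $\mathcal L(B)$ meets at most $\Delta$ classes modulo $\mathbb Z^r$.

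If $p=n$, then $\mathbb Z^r\subseteq\mathcal L(B)$. Each element of $\mathcal H(B)$ is then a signed unit vector or lies in $(-1,1)^r$. This classical argument gives $|\mathcal H(B)|\le2r+2^r\Delta$.

If $b$ is integer, then $f$ takes at most $\Delta$ values. By Proposition 4 and Lemma 4, each value belongs to $O(\log^n\Delta)$ representatives. □

Proposition 1 carries these upper bounds over to arbitrary systems. We make no claim about the optimal dependence on $m$.

**Corollary 2.** *Fix $n\ge3$ and $p\ge2$. Let $A\in\mathbb Z^{m\times n}$ have entries at most $a\ge2$ in absolute value, and let $b$ be rational. Then $SC(P)$ has $O(m^na^{(p-1)(n-p+1)})$ facets if $p<n$, and $O(m^na^{n-2}\log^{n+1}a)$ facets if $p=n$. Neither exponent of $a$ can be lowered, even for $m=n$.*

## 5 The Second Split Closure

The bounds in Corollary 2 do not depend on $b$. No bound of this kind survives a second round.

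**Theorem 2.** *Let $N\ge2$ be an integer and $\delta=1/(8N)$. With $x_1,x_2,x_3,t$ integer and $y,z$ continuous, let $P$ be given by*

$$z\ge0,\qquad y\le\delta,\qquad y+x_3\le1-\delta,$$

$$x_2-y\le2\min\{t,1-t\},\qquad4x_1-x_3-z\le2+8\min\{t,1-t\}.$$

*These are seven linear inequalities whose matrix does not depend on $N$, and $SC(SC(P))$ has at least $N-1$ facets.*

*Proof.* Let $R$ be the set of $(x_2,x_3)$ with

$$x_2\le\delta,\qquad x_2\le\delta(1-2x_3),\qquad x_2+x_3\le1-\delta .$$

Its vertices are $(\delta,0)$ and $(-\delta,1)$, and its extreme rays are $(0,-1)$ and $(-1,1)$. Define

$$Q=\{(x_1,x_2,x_3,z):(x_2,x_3)\in R,\ z\ge0,\ 4x_1-x_3-z\le2\}.$$

We first apply Lemma 1 to $Q$. Let $\pi=(j,\kappa,l,0)$. For fixed $z\ge0$, the maximum of $\pi^T(x,z)$ over $Q$ is finite exactly when $j\ge0$ and $\kappa\ge l+j/4\ge0$. It then equals

$$j/2+jz/4+\max\{\kappa\delta,\ l+j/4-\kappa\delta\}.$$

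So $\zeta(\pi)>0$ requires either $j=0$, or $j=1$, $l=0$ and $1\le\kappa<4N$. The section $d_3=0$ of $\Gamma(Q)$ is therefore defined by $d_2\le0$ and

$$d_1+\kappa d_2\le\max\Big\{\frac1{1+4\kappa\delta},\frac1{2-4\kappa\delta}\Big\}\qquad(1\le\kappa<4N).$$

The right side is strictly convex in $\kappa$ and has negative derivative for $\kappa<N$. As in Proposition 2, each of $\kappa=1,\dots,N-1$ gives an edge.

For $X=(x_1,x_2,x_3,z)$, let $[X,t]$ be the point with these coordinates and with $y=x_2$. Define the section $\Sigma=\{X:[X,\frac12]\in SC(SC(P))\}$. We claim that

$$\tfrac12SC(Q)\subseteq\Sigma\subseteq SC(Q).\tag{15}$$

Then $\Sigma$ and $SC(Q)$ have the same feasible directions at the origin, and the theorem follows.

The disjunction $t\le0\vee t\ge1$ gives the cuts $x_2\le y$ and $4x_1-x_3-z\le2$. The disjunction $x_3\le0\vee x_3\ge1$ gives $y\le\delta(1-2x_3)$. So $SC(P)$ projects into $Q$, which proves the second inclusion in (15).

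Next we show that $[X,\frac12]\in SC(P)$ for every $X\in Q$. From this point, either $x_1$ or $x_2$ can be changed by $\pm1$, with all other variables fixed, without leaving $P$. This handles every $\pi$ that involves $x_1$ or $x_2$. For the other $\pi$, note that $X$ is a convex combination of points $X'\in Q$ with $x_3'$ integer, and that $[X',0]$ and $[X',1]$ lie in $P$.

Now let $X\in SC(Q)$. Since $P$ contains copies of $Q$ at $t=0$ and $t=1$, the points $[X,0]$, $[X,1]$, $[0,0]$ and $[0,1]$ lie in $SC(P)$. We must show that $[X/2,\frac12]\in SC(P)^\pi$ for every admissible $\pi$.

If the coefficient $\pi_t$ of $t$ is zero, this follows from $X/2\in SC(Q)$ and the copy of $Q$ in $SC(P)$ at $t=\frac12$.

If $\pi_t\ne0$, consider the segment from $[0,0]$ to $[X,1]$ and the segment from $[0,1]$ to $[X,0]$. Both have midpoint $[X/2,\frac12]$, and $\pi$ takes an integer value at the start of each. Along one of them, the value of $\pi$ changes by at least $|\pi_t|\ge1$ in absolute value. It therefore takes an integer value on the second half of that segment as well. The midpoint lies between these two points, which proves (15). □
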